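\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\net}{\mathcal{N}}
\newcommand{\Rk}{\mathcal{R}_\kappa}
\newcommand{\Rc}{\overline{\mathcal{R}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Input convex neural network entropy closures for the Boltzmann moment system require exponential size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how large an input convex neural network must be to approximate the minimal entropy closure of order $N$ for the linear Boltzmann equation in two and three spatial dimensions. We consider the moments of all distributions in which at least a fraction $\kappa$ of the particles is isotropic. For $N\ge 6$ and $\kappa\le N^{-C}$, the smallest such network has $\kappa^{-\Theta(N^2)}$ neurons. The exponent is proportional to the number of moments, and a table of tangent planes is optimal up to the constant in the exponent. The lower bound holds for any depth, any real weights and any convex nondecreasing scalar activations, even if the error may be a small fixed fraction of the range of the entropy. It extends to every input convex closure that reproduces its input moments accurately, whichever entropy it was trained on. The obstruction lies in the architecture: without the sign constraint on the weights, $\kappa^{-O(1)}$ softplus neurons suffice for an approximation that is accurate and strictly convex.
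\end{abstract}

\section{Introduction}
Kinetic models of neutron transport and radiative transfer depend on position and on direction of flight, which makes them expensive to solve. Moment methods replace the dependence on the direction by finitely many polynomial averages. The resulting system needs a closure. The minimal entropy closure~\cite{Levermore}, or $M_N$ closure, has a positive ansatz and gives a hyperbolic system that dissipates entropy. Its cost is dominated by a convex optimization problem that is posed anew in each cell and time step~\cite{Garrett}.

Neural networks have been proposed to remove this cost. The authors of~\cite{AFH,Porteous} show that the structure of the moment system survives when its entropy is replaced by a convex approximation. Schotth\"ofer, Xiao, Frank and Hauck~\cite{SXFH}, whose paper is our starting point, obtain convexity by design from the input convex networks of Amos et al.~\cite{Amos}. They report large speedups for $N\le2$, give a sampling strategy for arbitrary order and dimension, and leave the region near the boundary of the realizable set for later work. In~\cite{SLFH}, severe difficulties are reported for high orders in several dimensions, and the entropy is regularized to ease the training. It has remained open whether small and accurate input convex closures exist at high order at all.

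Several works study the expressivity of input convex networks. In~\cite{Chen}, universality is proved by computing a maximum of affine functions with one neuron per function. The authors of~\cite{Gagneux} give a convex ReLU network that has no input convex counterpart of the same shape. Depth lower bounds are derived from the faces and Minkowski summands of Newton polytopes in~\cite{Valerdi,Bakaev}. In~\cite{Liu}, the number of affine pieces needed for a strongly convex target is bounded from below, but this number can be exponential in the number of neurons. Closest to our work are two exponential size bounds for support functions of combinatorial polytopes. Hertrich and Loho~\cite{HL} use extension complexity, which also covers approximation. Hertrich and Stargalla~\cite{HS} separate input convex from unconstrained networks for exact representation. Both papers allow maxout units, which we do not. We know of no earlier size lower bound for a moment entropy.

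The goal of this work is to settle the size question for the architecture of~\cite{SXFH}. Let $\Rk$ be the set of normalized moments of distributions with an isotropic background of relative mass $\kappa$, where $\kappa\le N^{-C}$. On this set the entropy ranges over an interval of length at most $3\log(1/\kappa)$. We prove that
\[
\kappa^{-cN^2}\ \le\ \text{size of the smallest input convex network with error }\varepsilon\text{ on }\Rk\ \le\ \kappa^{-CN^2}
\]
for every $\varepsilon$ between $\kappa$ and $c\log(1/\kappa)$, with absolute constants $c,C>0$ (Theorem~\ref{thm_main}). With $n$ moments and $\kappa=N^{-C}$, the size is $n^{\Theta(n)}$. The lower bound carries over to the training sets of~\cite{SXFH}, and regularization cannot avoid it without losing accuracy in the reconstructed moments (Corollaries~\ref{cor_training} and~\ref{cor_moments}). For the same $\kappa$, a strictly convex network with weights of both signs needs only $n^{O(1)}$ neurons (Theorem~\ref{thm_poly}).

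The paper is organized as follows. Section~\ref{sec_kin} recalls the closure and bounds its entropy. In Section~\ref{sec_net}, we prove an inequality that links the tangents of an input convex network at two inputs. Section~\ref{sec_lower} constructs hard moments near the boundary of the realizable set and proves the size bounds. Section~\ref{sec_poly} gives the convex closure of polynomial size.

\section{Kinetic Theory}\label{sec_kin}
\subsection{Kinetic equations and moment bases}
We consider the linear Boltzmann equation $\partial_tf+\bv\cdot\nabla_{\mathbf r}f=Q(f)$ with position $\mathbf r$ and velocity $\bv=(x,y,z)\in\mathbb S^2$. The average over $\mathbb S^2$ is denoted by $\inner{\cdot}$, the integral against a measure $\mu$ by $\mu(\cdot)$, and the coordinate vectors by $e_1,e_2,e_3$. The letters $c,C$ stand for positive absolute constants that may change from line to line.

In three spatial dimensions, $\PN$ is the space of polynomials of degree at most $N$ on $\mathbb S^2$. In two dimensions, it is the subspace of those that are even in $z$. All statements hold in both cases. Let $1,m_1,\dots,m_n$ be an orthonormal basis of $\PN$ and $\bm=(m_1,\dots,m_n)$, so that $n$ is of order $N^2$. The addition theorem for spherical harmonics gives
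\begin{equation}\label{eq_nik}
|\bm(\bv)|\le N+1,\qquad \norm{p}_\infty\le (N+1)^2\inner{|p|}\quad(p\in\PN).
\end{equation}
On a great circle, $p$ is a trigonometric polynomial of degree at most $N$. By Bernstein's inequality, the derivative of $p$ along a unit speed rotation is a polynomial of degree at most $N$ that is bounded by $N\norm{p}_\infty$.

\subsection{The minimal entropy closure and the normalized realizable set}
As in~\cite{SXFH}, we use the Maxwell--Boltzmann entropy and normalize the mass to one. Up to an additive constant, the minimal entropy of a moment vector $u\in\R^n$ is
\[
h(u)=\sup_{\alpha\in\R^n}\{\alpha\cdot u-\Phi(\alpha)\},\qquad \Phi(\alpha)=\log\inner{e^{\alpha\cdot\bm}}.
\]
The closed realizable set $\Rc$ consists of the vectors $\mu(\bm)$, where $\mu$ is a probability measure. The map $\nabla\Phi$ is a diffeomorphism from $\R^n$ onto the interior of $\Rc$, with inverse $\nabla h$~\cite{BN}. The $M_N$ ansatz is $f_\alpha=e^{\alpha\cdot\bm-\Phi(\alpha)}$ with $\alpha=\nabla h(u)$.

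For $0<\kappa<1$ we write
\[
L=\log(1/\kappa),\qquad \Rk=(1-\kappa)\Rc,\qquad u_\mu=(1-\kappa)\mu(\bm).
\]
Thus $u_\mu$ is the moment vector of a mixture of $\mu$ with an isotropic background of mass $\kappa$, and
\begin{equation}\label{eq_dual}
h(u_\mu)=\sup_{g\in\PN}\big\{(1-\kappa)\mu(g)+\kappa\inner{g}-\log\inner{e^g}\big\}.
\end{equation}
If $\mu$ has density $f$ with respect to $\inner{\cdot}$, then Jensen's inequality gives
\begin{equation}\label{eq_gibbs}
h(u_\mu)\le\log\norm{f}_\infty.
\end{equation}
From now on $N\ge6$ and $\kappa\le N^{-C_0}$, where $C_0$ is a sufficiently large constant.

\begin{lemma}\label{lem_apriori}
At all points within distance $\kappa^2$ of $\Rk$, we have $0\le h\le 3L$ and $|\nabla h|\le\kappa^{-2}$.
\end{lemma}
\begin{proof}
The choice $\alpha=0$ gives $h\ge0$. Let $p=\alpha\cdot\bm$ and $t=\max p$. Since $\inner{p}=0$, we have $\inner{|p|}\le2t$, so $p$ has Lipschitz constant at most $2(N+1)^3t$. Hence $p\ge t-1$ on a cap of radius $(1+2(N+1)^3t)^{-1}$. For $u\in\mathcal R_{\kappa/2}$ this yields
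\[
\alpha\cdot u-\Phi(\alpha)\le-\kappa t/2+2\log\big(1+2(N+1)^3t\big)+C\le 2L+C\log N\le3L.
\]
If $|w|\le1/(N+1)$, then $1+w\cdot\bm\ge0$, so $w\in\Rc$. Therefore $\mathcal R_{\kappa/2}$ contains all points within distance $\kappa/(2N+2)$ of $\Rk$. Within half this distance, convexity gives $|\nabla h|\le 3L(4N+4)/\kappa\le\kappa^{-2}$.
\end{proof}

\section{Entropy closures using input convex neural networks}\label{sec_net}
\subsection{Network architecture}
\begin{definition}
A network of size $S$ is a function $\net=\zeta_{S+1}$ given by
\begin{equation}\label{eq_net}
\zeta_i(u)=a_i(u)+\sum_{j<i}W_{ij}\,\sigma_j(\zeta_j(u)),\qquad i=1,\dots,S+1,
\end{equation}
with affine functions $a_i:\R^n\to\R$. It is input convex if all $W_{ij}\ge0$ and all $\sigma_j:\R\to\R$ are convex and nondecreasing.
\end{definition}
Any depth and all skip connections are allowed. The input convex networks of~\cite{SXFH}, with the softplus activation $\sigma(t)=\log(1+e^t)$ and affine preprocessing, are a special case. The size is unaffected by a change of the moment basis. A differentiable network closes the system with the multiplier $\nabla\net(u)$, and the reconstructed moment vector is $\nabla\Phi(\nabla\net(u))$.

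\subsection{Tangents at two inputs}
Fix an input $u$. Let $\tau_j^u$ be the tangent line of $\sigma_j$ at $\zeta_j(u)$, formed with the right derivative. Replacing every $\sigma_j$ by $\tau^u_j$ in Eq.~\eqref{eq_net} turns $\zeta_i$ into an affine function $\xi_i^u$ with $\xi_i^u(u)=\zeta_i(u)$. We write $\xi^u=\xi^u_{S+1}$. The next lemma is the only property of the architecture that the lower bound uses. It splits the difference of two tangents into $S$ pieces, and the direction of each piece depends on only one of the two inputs.

\begin{lemma}\label{lem_two}
Let $\net$ be input convex of size $S$, and let $u,u'\in\R^n$. There are a set $I\subset\{1,\dots,S\}$ and affine functions $D_j\in\operatorname{span}\{1,\xi_j^u\}$ for $j\in I$, and $D_j\in\operatorname{span}\{1,\xi_j^{u'}\}$ for $j\notin I$, such that on $\R^n$
\begin{equation}\label{eq_two}
\xi^u-\xi^{u'}=\sum_{j=1}^SD_j,\qquad 2\net\ge\xi^u+\xi^{u'}+\sum_{j=1}^S|D_j|.
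\end{equation}
\end{lemma}
\begin{proof}
We drop the superscript $u$ and replace the superscript $u'$ by a prime. Let $s_j,s_j'\ge0$ be the slopes of $\tau_j,\tau_j'$, and let $I=\{j:s_j\ge s_j'\}$. Put $d_j=(\tau_j-\tau_j')(\xi_j)$ for $j\in I$ and $d_j=(\tau_j-\tau_j')(\xi_j')$ otherwise. Call a triple of functions $(g,\xi,\xi')$ good if there are numbers $\lambda_j\ge0$ with
\[
\xi-\xi'=\sum_j\lambda_jd_j,\qquad 2g\ge\xi+\xi'+\sum_j\lambda_j|d_j|.
\]
Triples $(a,a,a)$ are good, and so are nonnegative combinations of good triples. We claim that if $(\zeta_i,\xi_i,\xi_i')$ is good, then so is $(\sigma_i(\zeta_i),\tau_i(\xi_i),\tau_i'(\xi_i'))$. Induction on $i$ then proves the lemma, with $D_j=\lambda_jd_j$.

Let $i\in I$. The other case follows by exchanging $u$ and $u'$ and changing the signs of all $d_j$. First,
\[
\tau_i(\xi_i)-\tau_i'(\xi_i')=d_i+s_i'\sum_j\lambda_jd_j.
\]
Next, put $Z=\frac12(\xi_i+\xi_i'+\sum_j\lambda_j|d_j|)$, so that $\zeta_i\ge Z\ge\xi_i$. Both $\sigma_i$ and $\tau_i-\tau_i'$ are nondecreasing. Hence
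\begin{align*}
2\sigma_i(\zeta_i)&\ge2\max\{\tau_i(Z),\tau_i'(Z)\}\ge2\tau_i'(Z)+2\max\{d_i,0\}\\
&=\tau_i(\xi_i)+\tau_i'(\xi_i')+|d_i|+s_i'\sum_j\lambda_j|d_j|.\qedhere
\end{align*}
\end{proof}

\section{The boundary of the realizable set and the network size}\label{sec_lower}
The idea of the lower bound is as follows. We construct two large families of nonnegative polynomials. To each polynomial we attach a moment vector whose mass is concentrated near its zero set, and we apply Lemma~\ref{lem_two} to one vector from each family. The common zeros of the two polynomials restrict the pieces $D_j$ so strongly that one piece, although its direction depends on only one input, identifies the other input. Each neuron can identify only one partner, so the network must be about as large as the families.

Let $0<\eta\le1/100$ be a constant, which is fixed at the end of the argument. Until then, constants named $C$ do not depend on $\eta$. We write
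\[
X\lesssim Y\quad\text{if}\quad X\le\kappa^{-C\eta}\,Y.
\]
We choose $C_0=C_0(\eta)$ so large that $N$, $L$ and the finitely many constants that occur below, including those that depend on $\eta$, are at most $\kappa^{-\eta}$. Such factors are then absorbed by $\lesssim$.

\subsection{Polynomials with only real zeros}
A nonnegative trigonometric polynomial with the maximal number of real zeros spans an extreme ray of the nonnegative cone~\cite{KS}. We need a stable version of this classical fact that tolerates clustered zeros.

\begin{lemma}\label{lem_rigid}
Let $P$ be a trigonometric polynomial of degree $N$ with $0\le P\le1$ and $2N$ real zeros per period, counted with multiplicity. Put $\Delta=\frac1{2\pi}\int_0^{2\pi}\log(1+\kappa/P)\,\mathrm d\theta$. If $D$ is a real trigonometric polynomial of degree at most $N$ and $|D|\le P+\kappa$, then there is $\beta\in\R$ with
\[
\norm{D-\beta P}_\infty\le C\sqrt{N\Delta}+\kappa.
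\]
\end{lemma}
\begin{proof}
By the Fej\'er--Riesz theorem, $P+\kappa=|G(e^{i\theta})|^2$ for a polynomial $G(w)=\sum_{j=0}^NG_jw^j$ without zeros in the closed unit disc. The leading coefficient of $P$ is $G_N\overline{G_0}$. Since all zeros of $P$ are real, Jensen's formula shows that $\log|G_NG_0|$ is the mean of $\log P$. It also shows that $\log|G_0|^2$ is the mean of $\log(P+\kappa)$.

The function $\Theta=e^{iN\theta}\overline G/G$ has modulus one on the circle and extends analytically to the disc, with $|\Theta(0)|=|G_N/G_0|=e^{-\Delta}$. For $\Theta_0=\Theta(0)/|\Theta(0)|$ and the normalized $L^2$ norm, we get
\[
\norm{\Theta-\Theta_0}_2^2=2-2e^{-\Delta}\le2\Delta.
\]
Let $\phi=D/|G|^2$, so that $|\phi|\le1$. The product $\phi\Theta=e^{iN\theta}D/G^2$ has no negative frequencies. The negative frequency part of $\phi\Theta_0$ therefore equals that of $\phi(\Theta_0-\Theta)$ and has norm at most $\sqrt{2\Delta}$. As $\phi$ is real, its mean $\beta\in[-1,1]$ satisfies $\norm{\phi-\beta}_2\le2\sqrt\Delta$. Thus $\norm{D-\beta(P+\kappa)}_2\le4\sqrt\Delta$, and passing to the maximum norm costs a factor $\sqrt{2N+1}$.
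\end{proof}

\subsection{A large family of nonnegative polynomials on the sphere}
A star denotes the mirror image of a function or a set under the exchange of $x$ and $y$. We write $\hat P=P/P(e_2)$.

\begin{lemma}\label{lem_family}
There are a finite union $\Gamma$ of great circles through $e_2$, including the circle $\{x=0\}$, a set $\W\subset\Gamma$ with $e_3\in\W$ and $|\W|\le N^2$, and a finite family $\F\subset\PN$ with $|\F|\ge\kappa^{-c(\eta)N^2}$, $c(\eta)>0$, such that every $P\in\F$ has the following properties.
\begin{enumerate}
\item[(P1)] $0\le P\le1$ on $\mathbb S^2$, $P(e_2)\gtrsim1$, and $P\le\kappa$ on $\Gamma^*$.
\item[(P2)] On each circle of $\Gamma$, $P$ has $2N$ real zeros and the mean of $P^{-1/28}$ is $\lesssim1$.
\item[(P3)] $P\lesssim y^2(x+y)^2$ on $\mathbb S^2$, and $P\gtrsim y^2(x+y)^2$ where $x^2+y^2\le N^{-6}$.
\item[(P4)] $\max_\W|\hat P-\hat P_1|\gtrsim\kappa^{1/200}$ for every other $P_1\in\F$.
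\end{enumerate}
\end{lemma}
\begin{proof}
The proof has six parts. In the first five, $N\ge N_0(\eta)$ is large. The Chebyshev polynomial of degree $d$ is denoted by $T_d$.

\textbf{1.} We construct the family. Let $l$ be the largest odd integer with $l\le N/200$. Let $k$ be the minimum of $l$ and the smallest odd integer that is at least $L+1$. Write $N=2(k+d)+t$, where $t\in\{0,1,2,3\}$ is the residue of $N$ modulo $4$. Then $d$ is odd and $d>72l$.

Write $y+iz=\rho e^{i\psi}$, so that $\rho^2=1-x^2$. For $0\le j<2l$ let $\psi_j=j\pi/(2l)$ and
\[
F_j(\psi)=\left(\frac{\sin 2l(\psi-\psi_j)}{2l\sin(\psi-\psi_j)}\right)^2,\qquad
\omega(x)=(1-x^2)^{2l}\sum_{r=0}^{16l}\binom{2l+r-1}{r}x^{2r},\qquad \Psi_j=\omega(x)F_j(\psi).
\]
The Fej\'er kernels $F_j$ are $\pi$-periodic, sum to one, and satisfy $F_j(\psi_i)=\delta_{ij}$. The number $\omega(x)$ is the probability of at least $2l$ successes in $18l$ independent trials with success probability $\rho^2$. Hence $0\le\omega\le1$, and Chernoff's bound gives $1-\omega\le e^{-l/2}$ for $\rho\ge1/2$. Since $\rho^{4l}F_j$ is a form of degree $4l$ in $(y,z)$, each $\Psi_j$ is a polynomial of degree at most $36l$. Moreover $\Psi_j\ge0$ and $\sum_j\Psi_j\le1$.

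For complex $w$ we have $|T_d(w)|\le e^{d|w|}$, which is at most $e^{5l}$ for $|w|=4\eta$. By Cauchy's estimate, the Taylor polynomial of $T_d$ of degree $36l$ has error at most $e^{5l}2^{-36l}\le e^{-l}/2$ on $[-2\eta,2\eta]$. Dividing it by $1+e^{-l}/2$ gives an odd polynomial $\tilde T$ with
\[
|\tilde T|\le1,\qquad |\tilde T-T_d|\le e^{-l}\qquad\text{on }[-2\eta,2\eta].
\]

Let $J_1$ and $J_0$ be the sets of odd and of even indices $j$ with $|\psi_j-\pi/2|\le\eta$. For these indices, $c_j=\cot\psi_j$ satisfies $|c_j|\le2\eta$. Let $\Gamma$ be the union of the circles $\{x=c_iz\}$, $i\in J_1$. The index $i=l$ gives $\{x=0\}$. For coefficients $b_{ij}\in[-1,1]$ with $b_{ij}=b_{2l-i,2l-j}$ we define
\begin{align}
R_b&=\sum_{j\in J_1}\Psi_j\,\tilde T(c_jz)+\sum_{i\in J_1,\ j\in J_0}b_{ij}\,\Psi_i^*\,\Psi_j,\qquad
A=\frac{\operatorname{Re}(y+iz)^k}{y}=\rho^{k-1}\frac{\cos k\psi}{\cos\psi},\nonumber\\
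P_b&=\frac{1}{64k^2}\,(x+y)^2\,(1+y)^t\,A^2\,\big(T_d(y)-R_b\big)^2.\label{eq_P}
\end{align}
Here $|R_b|\le1$ and $\deg R_b\le72l<d$. As $k$ is odd, $A$ is a product of $k-1$ real linear forms in $(y,z)$, and $|A|\le k\rho^{k-1}$. The degree of $P_b$ is at most $2+t+2(k-1)+2d=N$. The reflection $z\mapsto-z$ fixes $A$ and replaces the indices $i,j$ in $R_b$ by $2l-i,2l-j$. Thus $P_b$ is even in $z$ and belongs to $\PN$.

\textbf{2.} We prove (P1). The bounds $0\le P_b\le1$ are immediate. At $e_2$ we have $\psi=\psi_0$, so $R_b=0$, $A=1$ and $P_b(e_2)=2^t/(64k^2)$. On a circle $\{y=c_jz\}$ of $\Gamma^*$, we have $|y|\le2\eta$ and $R_b=\omega(x)\tilde T(y)$.

If $k=l$, then $P_b$ vanishes on this circle. Indeed, $A=0$ there for $j\ne l$, and $T_d(0)=\tilde T(0)=0$ for $j=l$. If $k<l$, then $l>k\ge L+1$. Where $\rho\le1/2$, we get $P_b\le\rho^{2(k-1)}\le\kappa$. Where $\rho\ge1/2$, we get $|T_d(y)-R_b|\le2e^{-l/2}$ and $P_b\le e^{-l}\le\kappa$.

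\textbf{3.} We prove (P2). Parametrize a circle of $\Gamma$ by $\bv=(\sin\theta\cos\psi_i,\cos\theta,\sin\theta\sin\psi_i)$, so that $T_d(y)=\cos d\theta$. For $0\le\lambda<1$, the function $\cos d\theta-\lambda R_b$ alternates in sign at the $2d$ nodes $r\pi/d$. Letting $\lambda\to1$ gives
\[
|\cos d\theta-R_b|=\frac12\prod_{r=1}^{2d}|e^{i\theta}-e^{i\theta_r}|,\qquad \theta_r\in[(r-1)\pi/d,\ r\pi/d].
\]
The other factors in Eq.~\eqref{eq_P} also have only real zeros, so $P_b$ has $2N$ real zeros.

Suppose that $\theta$ is not a node. For each of the $2d-1$ arcs that do not contain $\theta$, the factor $|e^{i\theta}-e^{i\theta_r}|$ is at least the chordal distance to the nearer endpoint of the arc. These endpoints are all the nodes except a farthest one. The product of these $2d-1$ factors is therefore at least $|e^{2id\theta}-1|/2=|\sin d\theta|$. Also $\rho^2\ge1-\eta^2$ on the circle and $k\le L+3$, so $\rho^{k-1}\gtrsim1$. Altogether,
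\[
P_b\gtrsim |x+y|^2\;|\cos(\theta/2)|^6\;|\cos k\psi|^2\;|\sin d\theta|^2\;\min_r|e^{i\theta}-e^{i\theta_r}|^2.
\]
The exponents sum to $14$. Hence $P_b^{-1/28}$ is $\lesssim$ the sum of the inverse square roots of the five bases. Each of these has mean at most $CN$; for the third we use $1/2\le\mathrm d\psi/\mathrm d\theta\le2$.

\textbf{4.} We prove (P3). The polynomial $T_d(y)-R_b$ vanishes on $\{y=0\}$, so it is bounded by $CN|y|$. This gives the upper bound. The term $j=l$ in $R_b$ is zero. Every other $\Psi_j$ is nonnegative and vanishes on $\{y=0\}$, so $\Psi_j\le2N^2y^2$ by Bernstein's inequality, and $|R_b|\le N^3y^2$. Where $x^2+y^2\le N^{-6}$, we thus have $|R_b|\le|y|$ and $|T_d(y)|\ge d|y|/2$. We also have $|A|\ge k/2$ there, because $|A(\pm e_3)|=k=\norm{A}_\infty$. This gives the lower bound.

\textbf{5.} We choose the coefficients and prove (P4). Let $\W$ consist of $e_3$ and the unit vectors $w_{ij}$ in the directions $(c_i,c_j,1)$, for $i\in J_1$ and $j\in J_0$. Since $j$ is even and $l$ is odd, $|\cos k\psi_j|\ge\sin(\pi/2l)$. Since $i$ and $2l-j$ have different parity, $|c_i+c_j|=|c_i-c_{2l-j}|\ge\pi/(2l)$. Consequently
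\[
\hat P_b(w_{ij})=\Omega_{ij}\,\big(T_d(y)-\omega(x)\omega(y)\,b_{ij}\big)^2,
\]
where $x,y$ are the coordinates of $w_{ij}$, the number $\Omega_{ij}\gtrsim1$ does not depend on $b$, and $\omega(x)\omega(y)\ge1/2$.

For $j>l$, let $|b_{ij}|$ range over a grid of spacing $\kappa^{1/200}$ in $[1/2,1]$, and fix the sign of $b_{ij}$ so that $b_{ij}T_d(y)\le0$. The coefficients with $j<l$ follow by symmetry. Any two choices satisfy (P4). There are at least $c\eta^2N^2$ free coefficients, each with at least $\kappa^{-1/400}$ values.

\textbf{6.} Finally, let $6\le N<N_0(\eta)$. Write $N=4+2d+t$ with $t\in\{0,1\}$. Take $\Gamma=\{x=0\}$ and
\[
P_b=\tfrac18(x+y)^2y^2(1+y)^t\big(T_d(y)-b\big)^2,
\]
where $b$ ranges over a grid of spacing $\kappa^{1/200}$ in $[1/5,1/4]$. All zeros on $\Gamma$ are real and of multiplicity at most four, and (P1)--(P3) hold with constants that depend only on $N_0$. Let $\W$ consist of $e_3$ and a point of $\Gamma$ with $y=\cos(\pi/3d)$. At this point, $\hat P_b$ is a fixed positive multiple of $(1/2-b)^2/(1-b)^2$, which gives (P4).
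\end{proof}

\subsection{The entropy near a crossing of three circles}
Let $\net$ be an input convex network with
\begin{equation}\label{eq_accuracy}
|\net-h|\le\eta L\quad\text{on }\Rk.
\end{equation}
We identify an affine function $\xi$ on $\R^n$ with the polynomial $p(\bv)=\xi((1-\kappa)\bm(\bv))$ in $\PN$, so that $\xi(u_\mu)=\mu(p)$. We call $p$ a minorant if $\xi\le\net$. By Lemma~\ref{lem_apriori} and Eq.~\eqref{eq_gibbs}, every minorant satisfies
\begin{equation}\label{eq_minorant}
p\le4L\ \text{ on }\mathbb S^2,\qquad \inner{pf}\le\log\norm{f}_\infty+\eta L\ \text{ for all probability densities }f.
\end{equation}
We use $(x,y)$ as coordinates near $e_3$. Let $s=\kappa^{1/1000}$ and $U=[-s,s]^2$. Let $\nu$ be the distribution of the point $(t,-t)$, where $t$ is uniform in $[-s/2,s/2]$.

\begin{lemma}\label{lem_cross}
Let $p$ be a minorant with $\norm{p}_\infty\lesssim1/\kappa$.
\begin{enumerate}
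\item[(a)] If $|p|\lesssim s^4/\kappa$ on $U$, then $\nu(p)\le(\frac12+C\eta)L$.
\item[(b)] If $|p|\lesssim s^6/\kappa$ on $U\cap\{xy(x+y)=0\}$, then $\nu(p)\le(\frac12-\frac1{1000}+C\eta)L$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Bernstein's inequality, the partial derivatives of $p$ of order at most six are $\lesssim1/\kappa$ on $U$. Let $\Pi$ be the Taylor polynomial of degree five at the origin. On $U$, we have $|p-\Pi|\lesssim s^6/\kappa$, and the second derivatives of $p-\Pi$ are $\lesssim s^4/\kappa$.

In case (b), the bound $p\le4L$ gives a number $0\le X\lesssim s^6/\kappa$ such that $X-\Pi\ge0$ on $U$. Also $X-\Pi\lesssim s^6/\kappa$ on the three segments. A polynomial of degree at most five that is nonnegative on $[-1,1]^2$ and vanishes on the three lines is divisible by $x^2y^2(x+y)^2$, so it is zero. By compactness and scaling, the maximum of $X-\Pi$ on $U$ is at most $C$ times its maximum on the segments.

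Thus $|\Pi|\lesssim s^j/\kappa$ on $U$, with $j=4$ in case (a) and $j=6$ in case (b). By equivalence of norms and scaling, the second derivatives of $\Pi$, and hence those of $p$, are bounded on $U$ by $M=\kappa^{-1-C\eta}s^{j-2}$. Let $f$ be the density of the point $(t+t',-t+t')\in U$, where $t'$ is independent of $t$ and uniform in $[-M^{-1/2},M^{-1/2}]$. Terms linear in $t'$ average to zero, so $\inner{pf}\ge\nu(p)-C$. Since $\norm{f}_\infty\le C\sqrt M/s$, Eq.~\eqref{eq_minorant} gives
\[
\nu(p)\le\tfrac12L+(\tfrac j2-2)\log s+C\eta L.\qedhere
\]
\end{proof}

\subsection{The size of input convex approximations of the entropy}
\begin{theorem}\label{thm_main}
There are absolute constants $c,C>0$ such that the following holds in two and in three spatial dimensions, for all $N\ge6$ and $0<\kappa\le N^{-C}$.
\begin{enumerate}
\item[(a)] Every input convex network with $|\net-h|\le c\log(1/\kappa)$ on $\Rk$ has size at least $\kappa^{-cN^2}$.
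\item[(b)] There is an input convex softplus network of size at most $\kappa^{-CN^2}$ with $|\net-h|\le\kappa$ on $\Rk$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof has five parts. The first four prove (a). In these, $\net$ has size $S$ and satisfies Eq.~\eqref{eq_accuracy}.

\textbf{1.} We attach a moment vector to each $P\in\F\cup\F^*$ and estimate the tangent there. Choose Fekete points $\bv_0,\dots,\bv_n$ for the space $\{p/(\kappa+P):p\in\PN\}$, that is, points that maximize the modulus of the interpolation determinant. The Lagrange functions are then bounded by one, so
\begin{equation}\label{eq_fekete}
\max_{\mathbb S^2}\frac{|p|}{\kappa+P}\le\sum_{i=0}^n\frac{|p(\bv_i)|}{\kappa+P(\bv_i)}\qquad(p\in\PN).
\end{equation}
With $\vartheta=1/(N^6L)$, define
\[
\mu_P=\frac{\vartheta}{n+1}\sum_{i=0}^n\frac{\kappa}{\kappa+P(\bv_i)}\,\delta_{\bv_i}+(1-\vartheta_P)\,\nu,
\]
where $\vartheta_P\le\vartheta$ is the mass of the first term. Let $u_P=u_{\mu_P}$, and let $p_P$ be the polynomial of the tangent $\xi^{u_P}$. It is a minorant.

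We insert $g=-P/\kappa-N^6L(x^2+y^2)$ in Eq.~\eqref{eq_dual}. Since $P$ vanishes on the support of $\nu$ and $N^6Ls^2\le1$, we have $\mu_P(g)\ge-C$ and $\kappa\inner{g}\ge-C$. Where $x^2+y^2>N^{-6}$, we have $e^g\le\kappa$. Elsewhere we use (P3) and the inequality $e^{-X}\le X^{-1/2+\eta}$. For $P\in\F$ this gives
\[
\inner{e^g}\lesssim\kappa+\kappa^{1/2-\eta}\int_{[-1,1]^2}|y(x+y)|^{-1+2\eta}\,\mathrm dx\,\mathrm dy\lesssim\kappa^{1/2},
\]
and the case $P\in\F^*$ is symmetric. Hence $\mu_P(p_P)=\net(u_P)\ge(\frac12-C\eta)L\ge0$.

The polynomial $4L-p_P$ is nonnegative and has $\mu_P$-integral at most $4L$. Applying Eq.~\eqref{eq_fekete} to it gives the first of the two estimates
\begin{equation}\label{eq_tangent}
|p_P|\lesssim1+P/\kappa\ \text{ on }\mathbb S^2,\qquad \nu(p_P)\ge(\tfrac12-C\eta)L.
\end{equation}
The second holds because the atoms contribute at most $4L\vartheta$ to $\mu_P(p_P)$.

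\textbf{2.} We combine two tangents. Fix $P\in\F$ and $P'\in\F^*$, and write $p=p_P$ and $p'=p_{P'}$. Apply Lemma~\ref{lem_two} with $u=u_P$ and $u'=u_{P'}$, and regard the $D_j$ and $\xi_j$ as polynomials. Since $\net\le4L$ on $\Rk$, Eqs.~\eqref{eq_two} and~\eqref{eq_tangent} give
\begin{equation}\label{eq_dom}
|p|+|p'|+\sum_{j=1}^S|D_j|\lesssim1+(P+P')/\kappa\qquad\text{on }\mathbb S^2.
\end{equation}
Let $D\in\PN$ be any polynomial with $|D|\lesssim1+(P+P')/\kappa$. On $\Gamma$ we have $P'\le\kappa$, so $\kappa|D|\lesssim P+\kappa$. By (P2) and $\log(1+X)\le28X^{1/28}$, Lemma~\ref{lem_rigid} applies on each circle of $\Gamma$ with $\Delta\lesssim\kappa^{1/28}$. On that circle, $D$ therefore differs from a multiple of $P$ by $\lesssim\kappa^{-59/60}$. All circles pass through $e_2$, where $P\gtrsim1$, and this determines the multiple:
\begin{equation}\label{eq_rigid}
|D-D(e_2)\hat P|\lesssim\kappa^{-59/60}\qquad\text{on }\Gamma.
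\end{equation}
The mirror statement holds on $\Gamma^*$, with $e_1$ and $P'/P'(e_1)$ in place of $e_2$ and $\hat P$.

\textbf{3.} We show that the pieces $D_j$ cannot all be negligible. Define
\begin{equation}\label{eq_q}
q=p-\sum_{j\in I}D_j=p'+\sum_{j\notin I}D_j,\qquad \bar q=p+p'-q.
\end{equation}
Both have the form $\frac12(p+p'+\sum_j\pm D_j)$. They are minorants by Eq.~\eqref{eq_two}, and they obey the bound in Eq.~\eqref{eq_dom}. By (P3), Lemma~\ref{lem_cross}(a) applies to $\bar q$. Together with Eq.~\eqref{eq_tangent}, this yields
\begin{equation}\label{eq_nuq}
\nu(q)=\nu(p)+\nu(p')-\nu(\bar q)\ge(\tfrac12-C\eta)L.
\end{equation}
Suppose that $|q(e_1)|$ and $|q(e_2)|$ are both at most $s^6/\kappa=\kappa^{-0.994}$. Then Eq.~\eqref{eq_rigid} and its mirror image give $|q|\lesssim s^6/\kappa$ on $\{xy=0\}$. On $\{x+y=0\}$ we have $P=P'=0$, so $|q|\lesssim1$. Now Lemma~\ref{lem_cross}(b) contradicts Eq.~\eqref{eq_nuq} if $\eta$ is small. Thus $|q(e_2)|>s^6/\kappa$ or $|q(e_1)|>s^6/\kappa$.

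\textbf{4.} We count the pairs $(P,P')$. Consider a pair with $|q(e_2)|>s^6/\kappa$. Since $P'(e_2)\le\kappa$, we have $|p'(e_2)|\lesssim1$, and Eq.~\eqref{eq_q} gives
\[
\sum_{j\notin I}|D_j(e_2)|\ge\tfrac12\kappa^{-0.994}.
\]
For each $w\in\W$, apply Eq.~\eqref{eq_rigid} to $D=\sum_j\pm D_j$, with the signs of the numbers $D_j(w)-D_j(e_2)\hat P(w)$. Summing over $w$ gives
\[
\sum_{j=1}^S\max_\W|D_j-D_j(e_2)\hat P|\lesssim\kappa^{-59/60}.
\]
Neither estimate depends on $S$. As $0.994-59/60>1/100$, there is an index $j\notin I$ with $D_j(e_2)\neq0$ and $\max_\W|D_j/D_j(e_2)-\hat P|\lesssim\kappa^{1/100}$.

We have $e_3\in\W$ and $\hat P(e_3)=0$, so $|D_j(e_3)/D_j(e_2)|\lesssim\kappa^{1/100}$. Moreover, $D_j$ is a linear combination of $1$ and $\xi=\xi_j^{u_{P'}}$. Hence $\xi(e_2)\ne\xi(e_3)$ and
\[
\max_\W\left|\frac{\xi-\xi(e_3)}{\xi(e_2)-\xi(e_3)}-\hat P\right|
=\max_\W\left|\frac{D_j-D_j(e_3)}{D_j(e_2)-D_j(e_3)}-\hat P\right|\lesssim\kappa^{1/100}.
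\]
The function $\xi$ depends only on $P'$ and $j$. If $\eta$ is small, (P4) shows that at most one $P\in\F$ satisfies this estimate for given $P'$ and $j$. Therefore at most $S|\F|$ pairs have $|q(e_2)|>s^6/\kappa$. The mirror argument, with $j\in I$, gives the same bound for the pairs with $|q(e_1)|>s^6/\kappa$.

By part 3, $|\F|^2\le2S|\F|$. We now fix $\eta$ so small that the finitely many requirements above are met. Then $S\ge|\F|/2\ge\kappa^{-cN^2}$, which proves (a).

\textbf{5.} For (b), we use the construction of~\cite{Chen}. Choose a $\kappa^2$-net $\{\alpha_i\}$ of the ball $|\alpha|\le\kappa^{-2}$ with at most $(3\kappa^{-4})^n$ points, and let $\ell_i(u)=\alpha_i\cdot u-\Phi(\alpha_i)$. By Lemma~\ref{lem_apriori} and Eq.~\eqref{eq_nik}, $\max_i\ell_i$ differs from $h$ by at most $2(N+1)\kappa^2\le\kappa/2$ on $\Rk$. The recursion $\max\{g,\ell\}=\ell+\max\{g-\ell,0\}$ computes this maximum by an input convex network with one neuron per $\ell_i$. Finally, the rescaled softplus $\sigma(\lambda t)/\lambda$ converges uniformly to $\max\{t,0\}$ as $\lambda\to\infty$.
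\end{proof}

\subsection{Consequences for training data and moment reconstruction}
In~\cite{SXFH}, training data are generated from multipliers in the set
\[
B_{M,\tau}=\{\alpha\in\R^n:\ |\alpha|<M,\ \lambda_{\min}(H(\alpha))>\tau\},
\]
where $H(\alpha)$ is the Gram matrix of the moment basis with respect to $f_\alpha$. The restriction excludes ill-conditioned closure problems. With our orthonormal basis, the lower bound persists when $M$ and $1/\tau$ are only polynomial in $N$.

\begin{corollary}\label{cor_training}
Let $N\ge6$ and $M\ge N^C$. Every input convex network with $|\net-h|\le c\log M$ on $\nabla\Phi(B_{M,1/M})$ has size at least $M^{-cN^2}$.
\end{corollary}
\begin{proof}
Let $\kappa=M^{-1/8}$ and $u\in\Rk$. By Lemma~\ref{lem_apriori} and the divergence theorem, $\operatorname{tr}\nabla^2h$ has mean at most $2n\kappa^{-5}$ on the balls of radius $\kappa^3$ and $\kappa^3/2$ about $u$. Hence $\nabla^2h\preceq\kappa^{-6}\mathrm{Id}$ on at least three quarters of each ball. At such a point $u'$, with $\alpha=\nabla h(u')$, we have $\nabla^2\Phi(\alpha)\succeq\kappa^6\mathrm{Id}$. For all $(a_0,a)\in\R^{1+n}$ it follows that
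\[
\inner{(a_0+a\cdot\bm)^2f_\alpha}\ge(a_0+a\cdot u')^2+\kappa^6|a|^2\ge\kappa^7(a_0^2+|a|^2),
\]
so $\alpha\in B_{M,1/M}$. Thus there is a vector $w$ with $|w|\le\kappa^3$ such that $u+w$, $u-w$ and $u+w/2$ all lie in $\nabla\Phi(B_{M,1/M})$. By convexity,
\[
2\net(u+w/2)-\net(u+w)\le\net(u)\le\tfrac12\big(\net(u+w)+\net(u-w)\big).
\]
At the three points, $h$ differs from $h(u)$ by at most $\kappa$. Hence $|\net(u)-h(u)|\le3c\log M+3\kappa$, and Theorem~\ref{thm_main}(a) applies if $c$ is small.
\end{proof}

One might hope to avoid the lower bound by approximating a different convex function, such as the regularized entropy of~\cite{SLFH}. The next statement makes no reference to a target entropy. It only asks that the ansatz nearly have the moments it was built from.

\begin{corollary}\label{cor_moments}
Let $N\ge6$ and $0<\varepsilon\le N^{-C}$. Every differentiable input convex network with
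\[
|\nabla\Phi(\nabla\net(u))-u|\le\varepsilon\qquad\text{for all }u\in\mathcal R_\varepsilon
\]
has size at least $\varepsilon^{-cN^2}$.
\end{corollary}
\begin{proof}
Let $\kappa=\varepsilon^{1/6}$, $u\in\Rk$ and $t\in[0,1]$. Then $\nabla\net(tu)=\nabla h(u')$ for some $u'$ with $|u'-tu|\le\kappa^6$. For $\delta=\pm\kappa^3$, the tangent inequality for $h$ at $u'$ and Lemma~\ref{lem_apriori} give
\[
\delta\,\nabla\net(tu)\cdot u\le h((t+\delta)u)-h(tu)+2\kappa^4.
\]
We integrate over $t\in[0,1]$ and use $h(0)=0$. This yields
\[
\delta\,(\net(u)-\net(0))\le\delta\,h(u)+(N+1)\kappa^{-2}\delta^2+2\kappa^4.
\]
Both signs together give $|\net(u)-\net(0)-h(u)|\le(N+3)\kappa$. Now apply Theorem~\ref{thm_main}(a) to $\net-\net(0)$.
\end{proof}

\section{Convex entropy closures of polynomial size}\label{sec_poly}
We now show that the exponential size is caused by the sign constraint, and not by convexity or by the entropy itself. The construction combines known tools: the regularized dual problem of~\cite{AFH,SLFH}, an unrolled iteration~\cite{GL}, and the emulation of smooth operations by difference quotients~\cite{Mhaskar}.

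\begin{theorem}\label{thm_poly}
Let $N\ge6$ and $0<\kappa\le N^{-C}$. There is a softplus network of the form~\eqref{eq_net}, with weights of both signs and size at most $\kappa^{-C}$, such that $|\net-h|\le\kappa$ on $\Rk$ and
\[
\nabla^2\net(u)\succ0,\qquad|\nabla\Phi(\nabla\net(u))-u|\le\kappa\qquad\text{for all }u\in\Rc.
\]
\end{theorem}
\begin{proof}
We make four successive approximations.

\textbf{1.} We regularize. Let $\gamma=\kappa^6$ and $h^\gamma(u)=\max_\alpha\{\alpha\cdot u-\Phi(\alpha)-\frac\gamma2|\alpha|^2\}$. By Lemma~\ref{lem_apriori}, $0\le h-h^\gamma\le\kappa^2/2$ on $\Rk$. For $u\in\Rc$, the maximizer $\alpha=\nabla h^\gamma(u)$ satisfies $u-\nabla\Phi(\alpha)=\gamma\alpha$ and
\[
\tfrac\gamma2|\alpha|^2\le\alpha\cdot u-\Phi(\alpha)\le h((1-\kappa^2)u)+\kappa^2\alpha\cdot u\le6L+\kappa^2(N+1)|\alpha|.
\]
Hence $|u-\nabla\Phi(\alpha)|=\gamma|\alpha|\le\kappa/2$.

\textbf{2.} We discretize. Partition $\mathbb S^2$ into at most $\kappa^{-C}$ cells of diameter at most $\kappa^{20}$. Replace the average in $\Phi$ by the Riemann sum, and call the result $\tilde\Phi$. For $|\alpha|\le\kappa^{-7}$, the values and gradients of $\Phi$ and $\tilde\Phi$ differ by at most $\kappa^{10}$. Define $\tilde h$ like $h^\gamma$, with $\tilde\Phi$ in place of $\Phi$. For $|u|\le N+2$, both maximizers have norm at most $(2N+3)/\gamma\le\kappa^{-7}$. Strong concavity then gives $|\tilde h-h^\gamma|\le\kappa^{10}$ and $|\nabla\tilde h-\nabla h^\gamma|\le\kappa^4$. The Hessians of $\Phi$ and $\tilde\Phi$ are at most $(N+1)^2\mathrm{Id}$, so $\nabla^2\tilde h\succeq\kappa\,\mathrm{Id}$. It therefore suffices to approximate $\tilde h$ within $\kappa^3$ in $C^2(\{|u|\le N+1\})$.

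\textbf{3.} We iterate. Let $\alpha_0=0$ and
\[
\alpha_{i+1}=\alpha_i+\kappa\big(u-\nabla\tilde\Phi(\alpha_i)-\gamma\alpha_i\big),\qquad
g_i(u)=\alpha_i\cdot u-\tilde\Phi(\alpha_i)-\tfrac\gamma2|\alpha_i|^2.
\]
The Jacobian of the iteration with respect to $\alpha_i$ has norm at most $1-\kappa^7$. The derivatives of $\tilde\Phi$ of orders one to four are cumulants of $\bm$, so they are bounded by $CN^4$. Differentiating the recursion and summing geometric series shows, order by order, that $\alpha_i$ and its first three derivatives in $u$ are bounded by $\kappa^{-C}$ on $|u|\le N+2$, uniformly in $i$. The same holds for the fixed point $\nabla\tilde h(u)$.

Thus $g_i-\tilde h$ has $C^3$ norm at most $\kappa^{-C}$ and maximum norm at most $\kappa^{-C}(1-\kappa^7)^i$. Taylor's formula along lines, with a step $0<r\le1$, bounds its first two derivatives on $|u|\le N+1$ by $\kappa^{-C}(r+r^{-2}(1-\kappa^7)^i)$. Taking $r$ to be a large fixed power of $\kappa$ and $i=\lceil\kappa^{-8}\rceil$ makes the $C^2$ error at most $\kappa^4$.

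\textbf{4.} We emulate $g_i$ by a network. It is composed of at most $\kappa^{-C}$ affine operations, products, and evaluations of $\tilde\Phi$ and its partial derivatives. The identity $\log(e^a+e^b)=a+\sigma(b-a)$ computes $\tilde\Phi$ exactly, with one neuron per cell. Its partial derivatives are limits of difference quotients. Products reduce to squares, and
\[
t^2=\lim_{\lambda\to0}4\lambda^{-2}\big(\sigma(\lambda t)+\sigma(-\lambda t)-2\sigma(0)\big).
\]
These limits hold in $C^2$ on compact sets, and such convergence is preserved under composition. Hence $g_i$ is a $C^2$ limit of softplus networks of one fixed size at most $\kappa^{-C}$.
\end{proof}

Since this network is smooth and strictly convex, the extension to unnormalized moments in~\cite{Porteous} turns it into a hyperbolic, entropy dissipating closure. Theorem~\ref{thm_poly} is a statement about size. Its weights may be large, as they may be in Theorem~\ref{thm_main}(a), and it is not meant as a practical algorithm.

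\section{Summary and Conclusion}
We have determined the size of input convex approximations of the $M_N$ entropy in two and three spatial dimensions, up to the constant in the exponent. It is $\kappa^{-\Theta(N^2)}$ on the moments with isotropic background $\kappa\le N^{-C}$. Depth, the choice of scalar activations, the training method and the sampling strategy cannot change this. Regularization cannot change it either, as long as the moments are reconstructed to accuracy $N^{-C}$. In contrast, strictly convex networks of size $\kappa^{-O(1)}$ exist once negative weights are allowed. Closures that are to be uniformly accurate at high order therefore need a different way of guaranteeing convexity.

The results concern the worst case error. Our constants are far from optimal, so the bounds do not conflict with the good performance observed at low order in~\cite{SXFH}, or with small average errors on particular data. Two cases remain open. The proof needs crossing circles and does not apply to slab geometry. Lemma~\ref{lem_two} needs scalar activations and does not apply to maxout or log-sum-exp units.

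\end{document}
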